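# How Much Expert Data Can Supplementary Data Replace in Imitation Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline imitation learning (IL) with supplementary data learns from $N_{\rm E}$ expert trajectories and $N_{\rm S}$ imperfect ones, usually by training a discriminator to select useful samples. Prior theory gives one sufficient condition under which the two datasets are worth $N_{\rm E}+N_{\rm S}/\mu$ expert trajectories, where $\mu$ measures coverage. We determine their worst-case worth for deterministic experts and all policy and discriminator classes of finite VC dimension. We assume that the policy class contains the expert, and that some discriminator accepts every expert sample and no wrongly labeled supplementary sample.

First, we introduce the *selection dimension* $\mathsf{sel}$, which can be arbitrarily smaller than the dimensions of both classes. Given polynomially many supplementary trajectories, $\widetilde\Theta(H\,\mathsf{sel}/\varepsilon)$ expert trajectories of length $H$ are necessary and sufficient for a small imitation gap $\varepsilon$. Second, we prove a trichotomy. Up to logarithms and factors depending on the horizon and the classes, the effective sample size of every nontrivial problem is $N_{\rm E}$, $N_{\rm E}+\sqrt{N_{\rm S}}/\mu$, or $N_{\rm E}+N_{\rm S}/\mu$. Two combinatorial parameters decide which. The lower bounds assume $\mu\ge2$, $H\ge3$, and one observation at which the expert's action is known and another action is allowed. Our learners are not computationally efficient in general.

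## 1. Introduction

Imitation learning trains a policy from demonstrations, without access to rewards. Its basic offline method is behavioral cloning (BC), whose demand for expert data grows with the complexity of the policy class (Rajaraman et al., 2020; Foster et al., 2024). Because expert data is expensive, a popular remedy is to add a large imperfect dataset and let a discriminator decide which samples to imitate (Kim et al., 2022; Xu et al., 2022).

Li et al. (2023) analyzed this remedy. They showed that cloning the union of the datasets leaves a persistent error, and that a tabular discriminator reduces their method, ISW-BC, to plain BC. For a linear discriminator, they obtained the effective sample size $N_{\rm E}+N_{\rm S}/\mu$. That guarantee requires linear separability, a suitably chosen threshold, and an additional inequality on the realized data that forces the trained discriminator to select perfectly.

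These results leave the main question open. Given a policy class and a discriminator class, how much expert data can supplementary data replace? One might expect that expert data must pay for learning one of the two classes. We show that it need only resolve choices between actions that can both appear in the supplementary data. Our contributions are as follows.

- We define the selection dimension and prove that it characterizes the expert sample complexity up to logarithms (Theorems 1 and 2). The remaining complexity of both classes is paid for by supplementary data.
- We determine the minimax imitation gap for all sample sizes, up to logarithms and factors in the horizon and VC dimension (Theorem 5). This gives a necessary and sufficient condition for the effective sample size $N_{\rm E}+N_{\rm S}/\mu$. It also reveals a regime in which supplementary data counts only through its square root.
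- We give examples of all three regimes. We also show that methods returning a member of the policy class, such as weighted BC, cannot attain these rates in general.

*Table 1. The three regimes for nontrivial classes under Assumptions 1–3, with $H\ge3$ and $\mu\ge2$. Logarithms and factors depending on the class and horizon are omitted.*

| Condition | Effective sample size |
|---|---|
| $\mathsf{sel}\ge1$ | $N_{\rm E}$ |
| $\mathsf{sel}=0$, $\mathsf{star}=\infty$ | $N_{\rm E}+\sqrt{N_{\rm S}}/\mu$ |
| $\mathsf{sel}=0$, $\mathsf{star}<\infty$ | $N_{\rm E}+N_{\rm S}/\mu$ |

## 2. Related Work

The closest work in subject is Li et al. (2023). Chang et al. (2021) instead use supplementary data to fit a transition model, whereas we assume no model class. Combining a small trusted dataset with a large untrusted one is also called semi-verified learning (Charikar et al., 2017).

The closest work in technique is Cohen et al. (2025), which builds on Brukhim et al. (2022). For agnostic multiclass learning, they construct a finite cover, learn a short list of labels by multiplicative weights, and then learn within the list. We borrow this structure. Their list only has to contain the right label. Ours must also exclude every action that a near-true hypothesis forbids, which lowers the cost from the Natarajan dimension to the selection dimension. Our last stage uses known ideas from partial concept classes (Alon et al., 2021) and sample compression (David et al., 2016).

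Hu & Peale (2023) introduced a joint dimension of two classes for a different problem. Our star number adapts that of Hanneke & Yang (2015). Related square-root rates arise in selective classification under shift (Goldwasser et al., 2020), positive-unlabeled learning (Lee et al., 2025), and apple tasting, which has its own trichotomy (Raman et al., 2024). The use of randomly named states in one lower bound follows offline RL constructions such as Jia et al. (2024).

## 3. Preliminary

**Markov Decision Process.** We consider episodic MDPs with countable state and action spaces $\mathcal S,\mathcal A$, horizon $H$, and rewards in $[0,1]$. The expected return of a policy is $V(\pi)$. Function classes act on *observations* $x=\phi_h(s)$ in a countable set $\mathcal X$, where the map $\phi$ is known. For example, $\phi_h(s)=(h,s)$ gives time-dependent classes. A *pair* is an element of $\mathcal X\times\mathcal A$.

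**Imitation Learning.** The expert $\pi^{\rm E}$ is deterministic. The learner sees states and actions, but is given neither rewards nor transition probabilities. Its *imitation gap* is $\mathbb E[V(\pi^{\rm E})-V(\widehat\pi)]$.

For $\pi:\mathcal X\to\mathcal A$, let $\operatorname{err}(\pi)$ be the probability that an expert trajectory contains a pair $(x,a)$ with $\pi(x)\ne a$. Coupling the two policies until their first disagreement gives
$$V(\pi^{\rm E})-V(\pi)\le H\operatorname{err}(\pi).\tag{1}$$

## 4. IL with Supplementary Data

The learner receives $N_{\rm E}$ i.i.d. expert trajectories and, independently, $N_{\rm S}$ i.i.d. supplementary trajectories. The latter may be rollouts, corrupted recordings, or data from another domain. Let $d_h^{\rm E}$ and $d_h^{\rm S}$ be the laws of the $h$-th pair in the two sources.

We describe prior knowledge by a class $\mathcal H$ of hypotheses.

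**Definition 1.** A *hypothesis* $g$ consists of disjoint sets $E_g,F_g\subseteq\mathcal X\times\mathcal A$, where $E_g$ contains at most one action per observation. It *endorses* the pairs in $E_g$, *forbids* those in $F_g$, and *allows* those outside $F_g$.

**Assumption 1.** *Some $g^\star\in\mathcal H$ satisfies $d_h^{\rm E}(E_{g^\star})=1$ and $d_h^{\rm S}(F_{g^\star})=0$ for all $h$. Moreover, $d_h^{\rm E}\le\mu d_h^{\rm S}$ for all $h$.*

A policy class $\Pi$ and a class $\mathcal C$ of binary discriminators give one hypothesis for each $(\pi,c)$:
$$E=\{(x,a):c(x,a)=1,\ a=\pi(x)\},\qquad F=\{(x,a):c(x,a)=1,\ a\ne\pi(x)\}.\tag{2}$$
Assumption 1 then says that some discriminator accepts all expert samples and no wrongly labeled supplementary sample. The population form of the separability assumption of Li et al. (2023) is a special case.

**Assumption 2.** *The families $\{E_g\}$ and $\{F_g\}$ have VC dimension at most $D$, where $1\le D<\infty$.*

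In (2), one can take $D$ of the order of the VC dimension of $\mathcal C$ plus that of the graphs of policies in $\Pi$. The next assumption is used only in lower bounds.

**Assumption 3.** *There are an observation $\bot$ and distinct actions $0,1$ such that every hypothesis endorses $(\bot,0)$ and allows $(\bot,1)$.*

Such an observation can be added to any class with at least two actions, without changing the dimensions used in this paper.

Let $\mathcal R(N_{\rm E},N_{\rm S},\mu)$ be the minimax imitation gap over all MDPs, observation maps, experts and supplementary laws satisfying Assumption 1. Learners know $\mathcal H$ and $\mu$, and may return randomized, history-dependent policies. We call $\mathcal H$ *nontrivial* if two hypotheses endorse different actions at some observation. Otherwise $\mathcal R=0$.

**Imitation Gap of BC.** Expert data alone gives the following baseline. Proofs of all numbered results are in the Appendix.

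**Proposition 1.** *Under Assumptions 1 and 2, $\mathcal R=\mathcal O(H^2D\log(N_{\rm E})/N_{\rm E})$ for $N_{\rm E}\ge2$.*

**What Supplementary Data Cannot Resolve.** Suppose the supplementary data shows two actions at an observation, and either could be the expert's. Then expert data has to decide between them. Our dimension counts independent choices of this kind.

**Definition 2.** The *selection dimension* $\mathsf{sel}$ is the largest $k\ge0$ for which there are $(x_i,a_i^0,a_i^1)_{i\le k}$, with $a_i^0\ne a_i^1$, having the following property. For every $\sigma\in\{0,1\}^k$, some hypothesis endorses every $(x_i,a_i^{\sigma_i})$ and allows all $2k$ pairs.

Without the requirement to allow all $2k$ pairs, this would be the Natarajan dimension. Clearly $\mathsf{sel}\le D$.

**Theorem 1.** *Under Assumptions 1–3, if $\mu\ge2$ and $\mathsf{sel}\ge1$, then for every $N_{\rm S}$,*
$$\mathcal R\ge\frac{H\,\mathsf{sel}}{8(N_{\rm E}+\mathsf{sel})}.$$

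## 5. Data Selection with a Committee

To match Theorem 1, we use the supplementary data to learn a *shortlist* $L(x)\subseteq\mathcal A$ for every observation. Define
$$E_g^L=\{(x,a)\in E_g:\ a\in L(x),\text{ and }g\text{ allows }(x,b)\text{ for all }b\in L(x)\}.$$
Viewed as partial policies, the sets $E_g^L$ have Natarajan dimension at most $\mathsf{sel}$. It therefore suffices to find $L$ such that some $E_g^L$ contains most expert pairs.

The difficulty is that the shortlist must both keep the expert's action and drop forbidden actions, even at observations never seen before. We let a weighted committee of hypotheses vote. For a distribution $\lambda$ on the committee and a pair $z$, put
$$e_\lambda(z)=\lambda\{g:z\in E_g\},\qquad f_\lambda(z)=\lambda\{g:z\in F_g\}.$$
Given $\gamma\in(0,1]$, we keep an action when its endorsers sufficiently outweigh those who forbid it:
$$L_\lambda(x)=\{a:e_\lambda(x,a)\ge\gamma,\ f_\lambda(x,a)\le\gamma e_\lambda(x,a)\},\qquad B_g(\lambda)=E_g\setminus E_g^{L_\lambda}.\tag{3}$$
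Thus $|L_\lambda(x)|\le1/\gamma$, and $B_g(\lambda)$ is the set of pairs on which the shortlist fails $g$.

**Algorithm 1** Committee selection

1. Keep one uniformly random pair from each supplementary trajectory. Form two disjoint batches of size $T=\lfloor N_{\rm S}/2\rfloor$.
2. Among hypotheses that forbid no pair of the first batch, keep one for each pattern of endorsements on that batch. Call this committee $\mathcal G$ and give each member weight one.
3. Process the second batch $z_1,\dots,z_T$. At round $t$, let $\lambda_t$ be the normalized weights, and double the weight of each $g$ with $z_t\in B_g(\lambda_t)$.
4. Let $\widehat\lambda=\lambda_t$ for a uniformly random $t\le T$.
5. Apply the learner of Lemma 4 to the expert data with shortlist $L_{\widehat\lambda}$.

### 5.1. The Expert Sample Complexity

The pairs in Step 1 are i.i.d. from $Q=H^{-1}\sum_hd_h^{\rm S}$. Write $\delta=CD\log(N_{\rm S})/N_{\rm S}$, where $C$ is a large absolute constant and $N_{\rm S}\ge2$.

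**Lemma 1.** *Under Assumptions 1 and 2, $\ln|\mathcal G|/T\le\delta$. With probability at least $1-2/N_{\rm S}$, every $g\in\mathcal G$ has $Q(F_g)\le\delta$, and some $\tilde g\in\mathcal G$ has $Q(E_{g^\star}\setminus E_{\tilde g})\le\delta$.*

The next lemma shows that the shortlist rarely fails a typical committee member, however many actions there are. The one after it turns this into a guarantee for every member.

**Lemma 2.** *If $Q(F_g)\le\delta$ for all $g\in\mathcal G$, then (3) satisfies $\sum_g\lambda(g)Q(B_g(\lambda))\le\gamma+\delta/\gamma$ for every $\lambda$.*

**Lemma 3.** *Fix $\mathcal G$ and any rule $B$ such that $\sum_g\lambda(g)Q(B_g(\lambda))\le\eta$ for every $\lambda$. Then Steps 3–4 give $\mathbb E\,Q(B_g(\widehat\lambda))\le2(\eta+\ln|\mathcal G|/T)$ for every $g\in\mathcal G$.*

**Lemma 4.** *Fix $L$ with $|L(x)|\le K$ for all $x$, where $K\ge1$. Let $\zeta_g$ be the probability that an expert trajectory contains a pair outside $E_g^L$. For $N_{\rm E}\ge1$, there is a learner such that, for every $g\in\mathcal H$,*
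$$\mathbb E\operatorname{err}(\widehat\pi)\le4\zeta_g+\mathcal O\!\left(\frac{\mathsf{sel}\,\log^3(2N_{\rm E}HK)}{N_{\rm E}}\right).$$
*If $\mathsf{sel}=0$, then $\operatorname{err}(\widehat\pi)\le\zeta_g$ is achieved without expert data.*

**Theorem 2.** *Under Assumptions 1 and 2, for $N_{\rm E}\ge1$, $N_{\rm S}\ge2$ and $\gamma\in(0,1]$, the imitation gap of Algorithm 1 is*
$$\mathcal O\!\left(\frac{H\,\mathsf{sel}\,\log^3(2N_{\rm E}H/\gamma)}{N_{\rm E}}+\mu H^2\left(\gamma+\frac{D\log N_{\rm S}}{\gamma N_{\rm S}}\right)\right).$$
*If $\mathsf{sel}=0$, the first term is absent and no expert data is needed.*

**Remark 1.** Let $\varepsilon\le H/16$ and take $\gamma$ of order $\varepsilon/(\mu H^2)$. Then gap $\varepsilon$ is achieved with
$$N_{\rm E}=\widetilde{\mathcal O}(H\,\mathsf{sel}/\varepsilon),\qquad N_{\rm S}=\widetilde{\mathcal O}(\mu^2H^4D/\varepsilon^2).$$
The first bound does not depend on $D$ or $|\mathcal A|$, even through logarithms. Theorem 1 shows that $N_{\rm E}\ge H\,\mathsf{sel}/(16\varepsilon)$ is necessary.

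### 5.2. The Exchange Rate Between the Two Datasets

When $\mathsf{sel}=0$, supplementary data alone drives the gap to zero. A second parameter determines how fast.

**Definition 3.** A *star of size $k$* consists of distinct observations $x_1,\dots,x_k$, actions $a_i\ne b_i$, and hypotheses $g_0,\dots,g_k$ such that:

- $g_0$ endorses every $(x_i,b_i)$ and allows every $(x_i,a_i)$;
- for $i\ge1$, $g_i$ endorses $(x_i,a_i)$ and allows $(x_j,a_j)$ and $(x_j,b_j)$ for all $j\ne i$.

The *star number* $\mathsf{star}\in\{0,1,\dots,\infty\}$ is the supremum of the sizes of stars.

Call $a$ *safe* at $x$ if $e_\lambda(x,a)\ge1/N_{\rm S}$ and $f_\lambda(x,a)\le e_\lambda(x,a)/2$. Let $\pi_\lambda(x)$ be the safe action with the *least* endorsement, or an arbitrary action if none is safe. When $\mathsf{sel}=0$, the endorsers of this action forbid every other safe action. This lets us turn frequent mistakes into a large star.

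**Lemma 5.** *Suppose $\mathsf{sel}=0$, $\mathsf{star}<\infty$, and $Q(F_g)\le\delta$ for all $g\in\mathcal G$. Put $B'_g(\lambda)=\{(x,b)\in E_g:\pi_\lambda(x)\ne b\}$. For every $\lambda$,*
$$\sum_g\lambda(g)Q(B'_g(\lambda))=\mathcal O\big((\mathsf{star}+1)\,\delta\log N_{\rm S}\big).$$

**Theorem 3.** *Under Assumptions 1 and 2, suppose $\mathsf{sel}=0$, $\mathsf{star}<\infty$ and $N_{\rm S}\ge2$. Run Steps 1–4 with $B'$ in place of $B$ and return $\pi_{\widehat\lambda}$. The imitation gap is*
$$\mathcal O\!\left(\frac{\mu H^2(\mathsf{star}+1)D\log^2N_{\rm S}}{N_{\rm S}}\right).$$

Conversely, stars slow down every learner. Put $\kappa=\min\{\mathsf{star}+1,\sqrt{N_{\rm S}}\}$.

**Theorem 4.** *Under Assumptions 1 and 3, if $\mathcal H$ is nontrivial, $H\ge3$, $\mu\ge2$ and $N_{\rm S}\ge2$, then*
$$\mathcal R=\Omega\!\left(\frac1{1+N_{\rm E}+N_{\rm S}/(\mu\kappa)}\right).$$

In the hard instances for Theorems 1 and 4, the expert is optimal and the supplementary data consists of rollouts of a Markov policy in the same MDP. Combining the bounds gives our classification.

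**Theorem 5 (Trichotomy).** *Under Assumptions 1–3, let $\mathcal H$ be nontrivial, $H\ge3$, $\mu\ge2$ and $N_{\rm S}\ge2$. Define*
$$N_{\rm eff}=\begin{cases}N_{\rm E},&\mathsf{sel}\ge1,\\[2pt] N_{\rm E}+\dfrac{N_{\rm S}}{\mu\min\{\mathsf{star}+1,\sqrt{N_{\rm S}}\}},&\mathsf{sel}=0.\end{cases}$$
*For absolute constants $c_1,c_2>0$,*
$$\frac{c_1}{1+N_{\rm eff}}\le\mathcal R\le\frac{c_2H^2D\log^2(N_{\rm E}+N_{\rm S})}{1+N_{\rm eff}}.$$

**Remark 2.** For a fixed nontrivial class and horizon, the effective sample size $N_{\rm E}+N_{\rm S}/\mu$ is therefore attainable, up to logarithms, exactly when $\mathsf{sel}=0$ and $\mathsf{star}<\infty$. This is consistent with Theorem 3 of Li et al. (2023), whose additional inequality restricts the data beyond Assumption 1.

With the best $\gamma$, the second term of Theorem 2 is $\widetilde{\mathcal O}(\mu H^2\sqrt{D/N_{\rm S}})$. Its dependence on $\mu$, $D$ and $N_{\rm S}$ cannot be improved in general.

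**Proposition 2.** *For every integer $D\ge1$, some class with $\mathsf{sel}=0$ satisfying Assumptions 2 and 3 has $\mathcal R=\Omega(\min\{1,D/N_{\rm E},\mu\sqrt{D/N_{\rm S}}\})$ whenever $H\ge3$, $\mu\ge2$ and $N_{\rm S}\ge4D$.*

## 6. Examples

We add the observation $\bot$ whenever a lower bound is invoked.

**Coverage alone.** If nothing is known about the errors in the supplementary data, take $E_\pi$ to be the graph of $\pi$ and $F_\pi=\emptyset$. Then $\mathsf{sel}$ is the Natarajan dimension of $\Pi$. For finite $\mathcal A$, Lemma 4 with $L\equiv\mathcal A$ already matches Theorem 1 up to logarithms, without supplementary data. In the worst case over MDPs, the negative result of Li et al. (2023) for tabular discriminators thus extends to all algorithms.

**State-dependent thresholds.** Let $c(x,a)=\mathbb I[\langle\theta,\psi(x,a)\rangle>u(x)]$, where $\theta\in\mathbb R^k$ and $u$ ranges over a vector space of any finite dimension. If a hypothesis in (2) endorses $(x,a)$ and allows $(x,b)$ with $b\ne a$, then $\langle\theta,\psi(x,a)-\psi(x,b)\rangle>0$. The difference vectors in Definition 2 therefore admit every strict sign pattern, so they are linearly independent and $\mathsf{sel}\le k$. Expert data pays for neither the policy nor the threshold function.

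**A demonstrator that is reliable on an unknown region.** If discriminators depend only on $x$, a hypothesis that endorses an action at $x$ forbids all others there. Hence $\mathsf{sel}=\mathsf{star}=0$, and Theorem 3 applies. This special case is close to multi-group learning (Tosh & Hsu, 2022).

**One-sided errors.** Suppose a demonstrator brakes whenever the expert would, and sometimes brakes needlessly. With action $1$ denoting braking, $E_\pi$ is the graph of $\pi$ and $F_\pi=\{(x,0):\pi(x)=1\}$. Then $\mathsf{sel}=0$. A star is a set of observations on which $\Pi$ realizes the zero vector and every unit vector. Thresholds on the integers have $\mathsf{star}=1$, so supplementary data counts linearly. Intervals have $\mathsf{star}=\infty$, so it counts through its square root.

**A limitation of weighted BC.** Take $H=1$ and observations $(i,b)\in[k]\times\{0,1\}$. Let $\pi_\sigma$ play $1$ at $(i,\sigma_i)$ and $0$ at $(i,1-\sigma_i)$, and let $\mathcal C$ contain all functions of $x$ alone. The expert visits each $(i,\sigma_i)$ with probability $p=1/(2(N_{\rm E}+k))$. The supplementary source shows each $((i,b),1)$ with probability $p/2$. Both put their remaining mass on $(\bot,0)$, and the reward is one for matching the expert.

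Here $\mu=2$, and the supplementary law does not depend on $\sigma$. Each $i$ is absent from the expert data with probability at least $1/2$. Any learner returning some $\pi_{\widehat\sigma}$ therefore has worst-case gap at least $k/(8(N_{\rm E}+k))$, for every $N_{\rm S}$. In contrast, Theorem 3 gives a vanishing gap without expert data.

## 7. Conclusion

For deterministic experts and realizable classes of finite VC dimension, the selection dimension measures the expert data that supplementary data cannot replace. When it is zero, the star number sets the exchange rate between the two datasets.

Our learners enumerate hypotheses, and efficient versions remain open. We also do not determine the best dependence on $H$ in the supplementary terms, or the dependence on $D$ for each individual class.

## References

Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

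Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. A characterization of multiclass learnability. *FOCS*, 2022.

Chang, J., Uehara, M., Sreenivas, D., Kidambi, R., and Sun, W. Mitigating covariate shift in imitation learning via offline data with partial coverage. *NeurIPS*, 2021.

Charikar, M., Steinhardt, J., and Valiant, G. Learning from untrusted data. *STOC*, 2017.

Cohen, A., Erez, L., Hanneke, S., Koren, T., Mansour, Y., Moran, S., and Zhang, Q. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

David, O., Moran, S., and Yehudayoff, A. Supervised learning through the lens of compression. *NeurIPS*, 2016.

Foster, D., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

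Goldwasser, S., Kalai, A., Kalai, Y., and Montasser, O. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

Hanneke, S. and Yang, L. Minimax analysis of active learning. *JMLR*, 2015.

Hu, L. and Peale, C. Comparative learning: A sample complexity theory for two hypothesis classes. *ITCS*, 2023.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.

Kim, G.-H., Seo, S., Lee, J., Jeon, W., Hwang, H., Yang, H., and Kim, K.-E. DemoDICE: Offline imitation learning with supplementary imperfect demonstrations. *ICLR*, 2022.

Lee, J., Mehrotra, A., and Zampetakis, M. Learning with positive and imperfect unlabeled data. arXiv preprint, 2025.

Li, Z., Xu, T., Qin, Z., Yu, Y., and Luo, Z.-Q. How to improve imitation learning performance with sub-optimal supplementary data? *DMLR Workshop at ICML*, 2023.

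Rajaraman, N., Yang, L., Jiao, J., and Ramchandran, K. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

Raman, V., Subedi, U., Raman, A., and Tewari, A. Apple tasting: Combinatorial dimensions and minimax rates. *COLT*, 2024.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.

Tosh, C. and Hsu, D. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

Xu, H., Zhan, X., Yin, H., and Qin, H. Discriminator-weighted offline imitation learning from suboptimal demonstrations. *ICML*, 2022.

## A. Proof of Results in Section 4

Throughout the appendix, $n=N_{\rm E}$ and $N=N_{\rm S}$.

### A.1. Proof of Proposition 1

Keep one uniformly random pair from each expert trajectory. These pairs are i.i.d. from $P=H^{-1}\sum_hd_h^{\rm E}$. Choose a hypothesis $g$ endorsing all of them, and play its endorsed action wherever it has one.

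The family $\{E_{g^\star}\setminus E_g\}$ has VC dimension at most $D$. By Lemma 6, $\mathbb E\,P(E_{g^\star}\setminus E_g)=\mathcal O(D\log(n)/n)$. Since $\operatorname{err}\le H\,P(E_{g^\star}\setminus E_g)$, the claim follows from (1). ∎

### A.2. Proof of Theorem 1

Take $k=\mathsf{sel}$ triples as in Definition 2, and let $p=1/(2(n+k))$. The initial state is $i\in[k]$, with observation $x_i$, with probability $p$ each. Otherwise it is an absorbing state with reward one. Action $a$ at state $i$ leads to an absorbing state $(i,a)$. All absorbing states have observation $\bot$, and both policies play $0$ there.

Draw $\sigma\in\{0,1\}^k$ uniformly. At state $i$, the expert plays $a_i^{\sigma_i}$ and the behavior policy is uniform on $\{a_i^0,a_i^1\}$. The reward for action $a$ at $i$, and at every later step in $(i,a)$, is $\mathbb I[a=a_i^{\sigma_i}]$. Assumption 1 holds with $\mu=2$, and the supplementary law does not depend on $\sigma$.

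State $i$ is absent from the expert data with probability at least $1-np\ge1/2$. On that event $\sigma_i$ is uniform given the data, so the learner errs at $i$ with probability at least $1/2$ and then loses $H$. The average gap is at least $Hkp/4$. ∎

## B. Proof of Results in Section 5

By coverage and a union bound, every set $B$ of pairs satisfies
$$\mathbb P(\text{an expert trajectory meets }B)\le\sum_hd_h^{\rm E}(B)\le\mu H\,Q(B).\tag{4}$$

### B.1. Proofs of Lemmas 1–3

*Lemma 1.* The bound on $|\mathcal G|$ follows from the first part of Lemma 6. Almost surely $g^\star$ forbids no sampled pair, so some $\tilde g\in\mathcal G$ has the same endorsements as $g^\star$ on the first batch. That batch misses $E_{g^\star}\setminus E_{\tilde g}$, and it misses $F_g$ for every $g\in\mathcal G$. Apply the second part of Lemma 6 to the families $\{F_g\}$ and $\{E_{g^\star}\setminus E_g\}$. ∎

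*Lemma 2.* Fix $z=(x,a)$. If $a\notin L_\lambda(x)$, then
$$\lambda\{g:z\in B_g(\lambda)\}=e_\lambda(z)\le\max\{\gamma,f_\lambda(z)/\gamma\}.$$
If $a\in L_\lambda(x)$, then $z\in B_g(\lambda)$ requires $g$ to forbid a shortlisted action. Each hypothesis endorses at most one action at $x$, so
$$\lambda\{g:z\in B_g(\lambda)\}\le\sum_{b\in L_\lambda(x)}f_\lambda(x,b)\le\gamma\sum_be_\lambda(x,b)\le\gamma.$$
Both bounds are at most $\gamma+f_\lambda(z)/\gamma$. Average over $z\sim Q$ and use $\mathbb E_Qf_\lambda=\sum_g\lambda(g)Q(F_g)\le\delta$. ∎

*Lemma 3.* Let $W_t$ be the total weight before round $t$. Then
$$W_{t+1}/W_t=1+\lambda_t\{g:z_t\in B_g(\lambda_t)\}.$$
Since $z_t$ is independent of $\lambda_t$, we get $\mathbb E\ln W_{T+1}\le\ln|\mathcal G|+T\eta$. The final weight of $g$ is at most $W_{T+1}$, and its expected logarithm is $\ln2\sum_t\mathbb E\,Q(B_g(\lambda_t))$. Divide by $T\ln2$. ∎

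### B.2. Proof of Lemma 4

For finite $U\subseteq\mathcal X$, let $\mathcal P(U)$ be the set of maps $U\to\mathcal A$ whose graph lies in $E_{g'}^L$ for some $g'\in\mathcal H$. Suppose $\mathcal P(U)$ realizes all choices between two distinct actions at each of $k$ observations. All these actions are shortlisted, so each witnessing hypothesis allows all $2k$ pairs. Hence $k\le\mathsf{sel}$. After renaming the actions in each shortlist, Lemma 7 gives
$$|\mathcal P(U)|\le(|U|K^2)^{\mathsf{sel}}.\tag{5}$$

If $\mathsf{sel}=0$, then $\mathcal P(\{x\})$ has at most one member. Playing it is correct on every $E_g^L$, which proves the last claim. From now on assume $1\le\mathsf{sel}\le n$, as the bound is trivial for larger $\mathsf{sel}$.

**A weak learner.** Fix an ordering of $\mathcal X$. Given $m$ labeled pairs and a query $x$, copy the label if $x$ occurs in the sample. Otherwise let $U$ consist of $x$ and the sampled observations. Among members of $\mathcal P(U)$ that agree with the sample on all observations preceding $x$, return the most common value at $x$. Ties and undefined cases are resolved by a fixed rule.

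Take $m+1$ pairs in $E_g^L$ and predict each from the others. Repeated observations are predicted correctly. For the rest, $U$ is the same set. Scan $U$ in order, keeping the members of $\mathcal P(U)$ that agree with the true labels so far. Each mistake at least halves this set, and the true labeling always survives. So there are at most $\log_2|\mathcal P(U)|$ mistakes.

By exchangeability and (5), the expected error under any distribution on $E_g^L$ is at most
$$\frac{\mathsf{sel}\,\log_2((m+1)K^2)}{m+1}.$$
Choose a positive $m=\mathcal O(\mathsf{sel}\log(2nK))$ that makes this at most $1/4$.

**A vote that fits the sample.** Call an expert trajectory *regular* if all its pairs lie in $E_g^L$. Let $Z$ be the set of pairs in the regular sampled trajectories. If $Z$ is nonempty, the minimax theorem gives a distribution on $Z^m$ under which each member of $Z$ is mispredicted with probability at most $1/4$.

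Draw $\ell=\lceil8\ln(2nH)\rceil$ such tuples. By Hoeffding's inequality, the plurality vote of their predictors errs on a given member of $Z$ with probability at most $e^{-\ell/8}\le1/(2nH)$. Since $|Z|\le nH$, some such vote is correct on all of $Z$.

**Selection.** Put $k=m\ell$. Each sequence of $k$ positions in the expert data defines a vote, giving at most $(nH)^k$ candidates. The learner returns a candidate that errs on the fewest sampled trajectories. This rule does not depend on $g$. The chosen candidate errs on at most $Y$ trajectories, where $Y$ counts the irregular ones and $\mathbb EY=n\zeta_g$.

We may assume $k\le n/2$, since otherwise the bound is trivial. Fix a sequence of positions and condition on the trajectories it touches. If its vote has $\operatorname{err}=p$, the Chernoff bound shows that it errs on at least $pn/4$ of the other trajectories, except with probability $e^{-pn/16}$.

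Let $p_0=16(k+1)\ln(2nH)/n$. By a union bound, with probability at least $1-1/n$ this conclusion holds for every candidate with $p>p_0$. Therefore
$$\mathbb E\operatorname{err}(\widehat\pi)\le4\zeta_g+p_0+1/n,$$
which is the claimed bound. ∎

### B.3. Proof of Theorem 2

Condition on a first batch for which Lemma 1 holds, and let $L=L_{\widehat\lambda}$. An expert pair outside $E_{\tilde g}^L$ lies in $E_{g^\star}\setminus E_{\tilde g}$ or in $B_{\tilde g}(\widehat\lambda)$. By (4) and Lemmas 2 and 3,
$$\mathbb E\,\zeta_{\tilde g}\le\mu H\big(\delta+2(\gamma+\delta/\gamma+\delta)\big)=\mathcal O\big(\mu H(\gamma+\delta/\gamma)\big).$$
The shortlist is independent of the expert data. Apply Lemma 4 with $K=\lfloor1/\gamma\rfloor$, and then (1). Failure of Lemma 1 adds at most $2H/N$, which is absorbed. ∎

### B.4. Proofs of Lemma 5 and Theorem 3

Write $e,f,\pi$ for $e_\lambda,f_\lambda,\pi_\lambda$. Draw $g\sim\lambda$ and $(x,b)\sim Q$ independently. We bound the probability that $g$ endorses $(x,b)$ while $a:=\pi(x)\ne b$.

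If $b$ is not safe, then $e(x,b)\le1/N+2f(x,b)$. This case contributes at most $1/N+2\delta$.

Suppose $b$ is safe and $a\ne b$. Then $a$ is safe and $f(x,a)\le e(x,a)/2<e(x,b)$. So some hypothesis endorses $(x,b)$ and allows $(x,a)$. Because $\mathsf{sel}=0$,
$$\text{every hypothesis that endorses }(x,a)\text{ forbids }(x,b).\tag{6}$$
In particular, $f(x,a)\le e(x,a)/2\le f(x,b)/2$. The case in which $g$ forbids $(x,a)$ therefore contributes at most $\delta/2$.

It remains to treat the case in which $g$ allows $(x,a)$. Fix $g$ and $p\in\{1,1/2,1/4,\dots\}$ with $p\ge1/N$. Let $Z_p$ be the set of $(x,b)\in E_g$ such that $b$ is safe, $\pi(x)\ne b$, $g$ allows $(x,\pi(x))$, and $e(x,\pi(x))\in(p/2,p]$. We claim that
$$q:=Q(Z_p)<8(\mathsf{star}+1)\delta.\tag{7}$$

Suppose not, and put $m=2(\mathsf{star}+1)$. Independently for $i\le m$, draw $(x_i,b_i)$ from $Q$ conditioned on $Z_p$, set $a_i=\pi(x_i)$, and draw $g_i$ from $\lambda$ conditioned on endorsing $(x_i,a_i)$. For $i\ne j$,
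$$\mathbb P\big(g_i\text{ forbids }(x_j,b_j)\big)\le\delta/q.$$
By (6), a fixed $g'\in\mathcal G$ endorses $(x_i,a_i)$ with probability at most $\delta/q$. Since $e(x_i,a_i)>p/2$, this gives $\mathbb P(g_i=g')\le\lambda(g')\cdot2\delta/(pq)$. Consequently,
$$\mathbb P\big(g_i\text{ forbids }(x_j,a_j)\big)\le\frac{2\delta}{pq}\,\mathbb Ef(x_j,a_j)\le\delta/q.$$

Call $(i,j)$ *bad* if either event occurs. The expected number of bad index pairs is at most $2m^2\delta/q\le\mathsf{star}+1$. Take an outcome with no more than this many, and delete one index from each. At least $\mathsf{star}+1$ indices remain.

Their observations are distinct, because $x_i=x_j$ would imply $b_i=b_j$ and make $(i,j)$ bad by (6). With $g_0=g$, they form a star larger than $\mathsf{star}$. This contradiction proves (7). Summing over the at most $1+\log_2N$ values of $p$ proves Lemma 5.

For Theorem 3, condition on the event of Lemma 1. By (4),
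$$\operatorname{err}(\pi_{\widehat\lambda})\le\mu H\big(\delta+Q(B'_{\tilde g}(\widehat\lambda))\big).$$
Apply Lemmas 3 and 5, and then (1). Failure of Lemma 1 again adds at most $2H/N$. ∎

### B.5. Proof of Theorem 4

We use the reward $r_h(s,a)=\mathbb I[a=\pi_h^{\rm E}(s)]$. The gap is then at least the probability of ever deviating from the expert. Unspecified transitions lead to an absorbing sink with observation $\bot$, where both policies play $0$. The start state also has observation $\bot$. There the expert plays $0$, while the behavior policy plays $0$ with probability $1/\mu$ and $1$ otherwise.

Let $M=\min\{\mathsf{star},\lfloor\sqrt N\rfloor\}$.

**The case $M\le1$.** Here $\kappa\le2$. Take two hypotheses that endorse different actions at some $x$. Action $0$ at the start leads to a state with observation $x$ with probability $\epsilon=1/(2(1+n+N/\mu))$. Both policies play the true hypothesis's action there, so Assumption 1 holds. With probability at least $1/2$, neither dataset visits $x$. If the true hypothesis is chosen uniformly, the average gap is at least $\epsilon/4$, as required.

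**Construction for $M\ge2$.** Now $M\ge\kappa/2$. Take a star of size $M$ and put
$$\epsilon=\frac1{4\big(1+n+3N/(\mu M)\big)}.$$
Since $M^2\le N$, we have $\epsilon\le\mu/(4M)$. We build instances $I=0,\dots,M$, with true hypothesis $g_I$.

At step 2 there are $2J$ *gates*, all with observation $\bot$. Half are *true* and half are *decoys*. From the start, action $0$ leads to a uniform true gate with probability $\epsilon$. Action $1$ leads to a uniform gate among all $2J$. The expert plays $0$ at gates. The behavior policy plays $0$ with probability $1/M$ at true gates and $1-1/M$ at decoys, and plays $1$ otherwise.

At step 3 there are states $j\in[M]$ with observations $x_j$.

- In instance $0$, action $0$ at any gate leads to a uniform $j$, where the expert plays $b_j$.
- In instance $i\ge1$, action $0$ leads from true gates to $i$, where the expert plays $a_i$. From decoys it leads to a uniform $j\ne i$.

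At state $j$, the behavior policy plays $b_j$ with probability $4\epsilon/\mu$ and $a_j$ otherwise. The only exception is state $i$ of instance $i$, where it always plays $a_i$.

**Assumption 1 holds.** The endorsement and allowance conditions follow from Definition 3 and Assumption 3. Coverage is immediate at the start and the sink.

The expert plays $0$ at a given true gate with probability $\epsilon/J$. The behavior policy does so with probability at least $1/(4MJ)\ge\epsilon/(\mu J)$.

In every instance, a behavior trajectory that starts with action $1$ reaches each $j$ with probability exactly $1/(2M)$. Each $j$ is therefore visited with probability at least $1/(4M)$. This covers the expert's mass $\epsilon$ on $(i,a_i)$ in instance $i$. In instance $0$ it gives $(j,b_j)$ probability at least $\epsilon/(\mu M)$, which covers the expert's mass $\epsilon/M$.

**The instances are hard to distinguish.** First erase the identities of gates from the data. The laws of a supplementary trajectory in instances $0$ and $i$ can be coupled to agree outside two events:

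- It plays $0$ at the start and then $0$ at a gate. This has probability $\epsilon/(\mu M)$.
- It starts with $1$, reaches $i$, and plays $b_i$ in instance $0$. This has probability at most $2\epsilon/(\mu M)$.

Expert trajectories agree unless they reach a gate. The total variation distance between the erased datasets is thus at most
$$\epsilon\big(n+3N/(\mu M)\big)\le1/4.\tag{8}$$

Now name the gates by a uniformly random permutation. Let $u_I(j,y)$ be the probability, in instance $I$, that the learned policy plays $0,0,y$ when shown the start state, a fresh uniform true gate, and state $j$.

This experiment involves at most $n+N+1$ gate visits. They hit distinct gates except with probability at most $(n+N+1)^2/J$, which we make at most $1/8$ by choosing $J$ large. When they are distinct, their names form a uniform sequence of distinct names, whatever the types of the gates. Up to error $1/8$, therefore, $u_I(j,y)$ is the expectation of a $[0,1]$-valued function of the erased data that does not depend on $I$. By (8),
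$$|u_i(i,a_i)-u_0(i,a_i)|\le1/2.$$

**The gap.** Let $\Delta_I$ be the deviation probability in instance $I$, averaged over the data and the names. Then
$$\Delta_0\ge\frac\epsilon M\sum_j\big(1-u_0(j,b_j)\big)\ge\frac\epsilon M\sum_ju_0(j,a_j),\qquad\Delta_i\ge\epsilon\big(1-u_i(i,a_i)\big).$$
It follows that
$$\Delta_0+\frac1M\sum_{i=1}^M\Delta_i\ge\frac\epsilon2.\tag{9}$$
Some instance and naming thus have gap at least $\epsilon/4$. ∎

### B.6. Proof of Theorem 5

The lower bound is Theorem 1 when $\mathsf{sel}\ge1$ and Theorem 4 otherwise.

For the upper bound, both the trivial bound $H$ and Proposition 1 are available. If $\mathsf{sel}=0$, Theorem 2 with $\gamma=\min\{1,\sqrt\delta\}$, together with the trivial bound, gives $\mathcal O(\mu H^2\sqrt\delta)$. If also $\mathsf{star}<\infty$, Theorem 3 applies. Choosing the best of these learners gives
$$\mathcal R=\mathcal O\!\left(\frac{H^2D\log^2(n+N)}{\max\{1,\ n,\ \mathbb I[\mathsf{sel}=0]\,N/(\mu\kappa)\}}\right).$$
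The denominator is at least $(1+N_{\rm eff})/3$. ∎

### B.7. Proof of Proposition 2

Use the one-sided model of Section 6 on $[D]\times\mathbb N$, with $\bot$ added. Let $\Pi$ contain the policies that play $1$ at most once in each row. Both VC dimensions equal $D$, and $\mathsf{sel}=0$. Every row contains arbitrarily large stars, and hypotheses can be chosen independently across rows.

Build one copy of the construction in B.5 for each row, with $(n,N)$ replaced by $(n/D,N/D)$ and $M=\lfloor\sqrt{N/D}\rfloor\ge2$. The initial state selects a uniform copy. Independently for each copy, choose instance $0$ with probability $1/2$ and each other instance with probability $1/(2M)$.

Fix a copy and condition on the instances and names of all the others. A trajectory enters this copy with probability $1/D$, so (8) and (9) still hold. The average deviation probability within the copy is at least $\epsilon/4$. Averaging over copies gives a gap of at least
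$$\epsilon/4=\Omega\big(\min\{1,\ D/n,\ \mu\sqrt{D/N}\}\big).\qquad∎$$

## C. Technical Lemmas

**Lemma 6** (Sauer's lemma and the $\varepsilon$-net theorem; see Blumer et al., 1989). *A family of subsets of a countable set with VC dimension at most $D\ge1$ has at most $(T+1)^D$ traces on $T$ points. Moreover, let $N\ge2$ and draw at least $\lfloor N/2\rfloor$ i.i.d. points. With probability at least $1-1/N$, every member containing none of them has probability $\mathcal O(D\log(N)/N)$.*

**Lemma 7** (Natarajan's lemma; Shalev-Shwartz & Ben-David, 2014, Lemma 29.4). *A set of maps from $m$ points to $K$ labels with Natarajan dimension at most $k$ has at most $(mK^2)^k$ members.*
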